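# The Asymptotic Limit of Transmission Savings in Bayes Optimum Distributed Testing of Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ordered transmissions allow a fusion center to attain the centralized Bayes risk without hearing from all $K$ clusters of a sensor network. This paper determines the smallest average number of transmissions that attains this risk, to first order in $K$ and at any fixed signal strength. The minimum is taken over all protocols with free feedback, timers and silence. The local statistics are assumed to have bounded second moments, and the divergences to grow linearly in $K$. For independent clusters, a single-letter formula gives the minimum within $O(\sqrt K)$, and a new ordering attains it. For decomposable models with overlapping cliques that also satisfy a variance condition, a block version of the formula gives the minimum within $O(K^{4/5})$. For Gaussian covariance testing with bounded clique size, both extremes of signal strength are governed by the independence number $\alpha$ of the graph. A weak signal spread over a large network requires nearly $\alpha$ transmissions. As the minimum eigenvalue of the alternative covariance $\boldsymbol\Sigma$ grows, the minimum is $\alpha\exp\{-(1+o(1))\ln\det\boldsymbol\Sigma/(2\alpha)\}$, up to an additive $O(1+\ln\alpha)$.

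**Index Terms**—Converse bounds, covariance matrix testing, distributed detection, graphical models, ordered transmissions.

## I. Introduction

Transmissions to a fusion center (FC) consume much of the energy in a sensor network. Blum and Sadler [1] showed that many of them can be omitted with no increase in error probability. Their sensors report in decreasing order of log-likelihood ratio (LLR) magnitude, and the FC halts them once the optimum decision is determined. The method was extended to a mean shift in a decomposable Gaussian graphical model (GGM) in [2]. Chen, Blum, Sadler and Zhang [3] extended it to covariance testing, with a cluster head (CH) reporting for each clique. These papers guarantee that about half of the transmissions are saved for strong signals, and [3] asks for necessary and sufficient conditions for saving half.

Later schemes treat correlated measurements [4] and bounded LLRs [5]. Adhikary and Mehta [6] reorder the sensors through feedback, and their average number of transmissions tends to two as the signal-to-noise ratio grows. Each of these works analyzes a particular scheme. To our knowledge, the best possible saving at a fixed signal strength has not been determined, even for a mean shift in independent Gaussian noise.

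We determine this saving for large networks, under Assumption 1 below. For independent and identically distributed (i.i.d.) clusters, let $Y$ be the LLR of one cluster, signed in favor of the true hypothesis. The smallest limiting fraction of clusters that must transmit is

$$
\rho=1-\inf_{w>0}\left\{\frac{E[Y]}{w}+\sup_{a}E\left[\Big(1-\frac{Y-a}{w}\Big)\mathbf 1\{a\le Y\le a+w\}\right]\right\}.\tag{1}
$$

Our first contribution is this formula and its version for nonidentical clusters, with a converse for all interactive protocols and an ordering that attains it. The second is the extension to overlapping cliques, where the formula involves optimizations over small blocks of clusters and is no longer in closed form. Together they give a necessary and sufficient condition for saving half of the transmissions asymptotically. The third contribution is an explicit description of the weak and strong signal regimes of the problem in [3], for cliques of bounded size.

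Several ingredients have precedents. Silence on an LLR interval comes from censoring [7], which accepts a loss in error probability. Local constraints that certify a global inequality are the safe zones of distributed monitoring [8]. Bounding the cost of computing a function by the cost of verifying its value appears in [9]. Our converse uses the rectangle property and the direct-sum method of communication complexity, as in [10], with the margin of the Bayes test as the resource that the clusters must share.

### A. Notation and Organization

The subvector of $\mathbf x$ indexed by $\mathcal S$ is $\mathbf x_{\mathcal S}$. We write $y_+=\max(y,0)$ and $y_-=(-y)_+$. Probability and expectation under $H_h$ are $P_h$ and $E_h$. The positive constants $c$ and $C$ may change from line to line and never depend on the network size.

Section II describes the model. Section III states the results, and Section IV evaluates them in two examples. Section V concludes, and the appendices contain the proofs.

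## II. Distributed Testing in Decomposable Graphical Models

### A. Decomposable Graphical Models

Let $\mathcal G$ be a decomposable graph on $\mathcal V=\{1,\dots,N\}$. Its maximal cliques $\mathcal C_1,\dots,\mathcal C_K$ are the clusters. Let $\omega$ be the largest clique size, and let $\alpha$ be the largest size of a set of pairwise nonadjacent nodes. We use two standard facts.

- The clusters can be arranged in a junction tree, in which the clusters containing any given node form a subtree [11].
- The nodes can be partitioned into $\alpha$ complete sets [12]. Hence some $\alpha$ clusters cover all the nodes, and $N\le\omega\alpha$.

Under $H_h$, $h\in\{0,1\}$, the observation $\mathbf x\in\mathbb R^N$ has density

$$
f_h(\mathbf x)=\prod_{k=1}^K\psi_{h,k}(\mathbf x_{\mathcal C_k}),\qquad \psi_{h,k}>0,\tag{2}
$$

with respect to a product of $\sigma$-finite measures. Fix any decomposition of the LLR into local statistics,

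$$
\ell(\mathbf x)=\ln\frac{f_1(\mathbf x)}{f_0(\mathbf x)}=\sum_{k=1}^K L_k(\mathbf x_{\mathcal C_k}).
$$

The problem of [3] is the special case

$$
H_0:\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I),\qquad H_1:\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma),\tag{3}
$$

where $(\boldsymbol\Sigma^{-1})_{uv}=0$ for distinct nonadjacent $u,v$. With $\mathbf J=\mathbf I-\boldsymbol\Sigma^{-1}$, its LLR is $\ell=\frac12\mathbf x^T\mathbf J\mathbf x-\frac12\ln\det\boldsymbol\Sigma$.

### B. Lossless Protocols

The $k$-th CH knows $\mathbf x_{\mathcal C_k}$. As in [3], only transmissions from the CHs to the FC are counted.

A *protocol* uses a public random seed, independent of the data, and runs for finitely many rounds. In each round the FC assigns measurable timers $t_k(\mathbf x_{\mathcal C_k})\in[0,\infty]$, which may depend on the seed and on all earlier rounds. The CH with the smallest finite timer transmits, with ties broken by index. The round is silent if all timers are infinite. A transmission reveals the index $k$ and the whole vector $\mathbf x_{\mathcal C_k}$, so our converses hold for any message format. The FC can emulate a CH it has heard, so no CH needs to transmit twice. This model includes polling, censoring, ordering and reordering by feedback.

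Fix priors $\pi_0,\pi_1>0$ and put $\tau=\ln(\pi_0/\pi_1)$. A protocol is *lossless* if its error probability equals that of the centralized Bayes test. Let $M$ be its number of transmissions. We denote by $M_h^*$ and $M^*$ the infima of $E_hM$ and $\pi_0E_0M+\pi_1E_1M$ over lossless protocols.

Put $s_1=1$ and $s_0=-1$, and define

$$
Y_k=s_hL_k,\qquad R=s_h(\ell-\tau),\qquad D_h=E_h[s_h\ell].
$$

The dependence of $Y_k$ and of the *margin* $R$ on $h$ is suppressed. Note that $D_h$ is the Kullback–Leibler divergence $D(P_h\|P_{1-h})$. The excess error of a protocol is the integral of $|\pi_1f_1-\pi_0f_0|$ over its disagreements with the Bayes rule. A protocol is therefore lossless exactly when, for both $h$, it decides $H_h$ only if $R\ge0$, almost surely.

**Assumption 1.** There are constants $d,\sigma>0$ and $\kappa\ge1$ such that, for $h=0,1$:

(a) $D_h\ge dK$, and $E_hL_k^2\le\sigma^2$ for every $k$.

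(b) If the clusters are partitioned into groups and $u_j$ is a square integrable function of the data of group $j$, then $\operatorname{Var}_h(\sum_ju_j)\le\kappa\sum_j\operatorname{Var}_h(u_j)$.

Part (b) holds with $\kappa=1$ for independent clusters. For (3), the whole assumption holds under the following conditions (see Appendix C):

- The clique size and the number of cliques containing each node are bounded.
- The eigenvalues of $\boldsymbol\Sigma$ lie in a fixed compact subset of $(0,\infty)$.
- The ratio $\|\boldsymbol\Sigma-\mathbf I\|_F^2/K$ is bounded away from zero.

In Theorems 1 and 2, $C$ depends only on $d,\sigma,\kappa$ and $\tau$.

## III. The Minimum Average Number of Transmissions

### A. Optimum Ordering for Independent Clusters

For each hypothesis, give each CH a number $a_k$, called its *floor*. *Floor ordering* has three steps.

1. Each CH reports $L_k$ independently with probability $K^{-1/2}$. The FC broadcasts the guess $h=1$ if the sum of the reports is positive, and $h=0$ otherwise.
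2. The CHs with $Y_k<a_k$ report.
3. The other CHs report in decreasing order of $Y_k-a_k$, using timers proportional to $1/(1+Y_k-a_k)$. The FC stops and decides $H_h$ as soon as
$$
\sum_{k\text{ reported}}Y_k+\sum_{k\text{ silent}}a_k\ge s_h\tau.\tag{4}
$$
If all CHs report and (4) fails, it decides $H_{1-h}$.

CHs heard in Step 1 are emulated in Steps 2 and 3. After Step 2, the left side of (4) is at most $s_h\ell$, with equality once everyone has reported. The scheme is thus lossless for all floors, even when the guess is wrong. The CHs send only the scalars $L_k$, and the FC sends one bit and a halt message.

For $\mu>0$, define

$$
\phi_\mu(y)=\begin{cases}1,&y<0,\\ \min(1,\mu y),&y\ge0.\end{cases}
$$

**Theorem 1.** *Let the cliques be disjoint, so that the clusters are independent under each hypothesis, and let Assumption 1 hold. Define*

$$
\Phi_h=\sup_{\mu>0}\left\{\sum_{k=1}^K\inf_{a\in\mathbb R}E_h\phi_\mu(Y_k-a)-\mu D_h\right\}.\tag{5}
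$$

*Every lossless protocol satisfies $E_hM\ge\Phi_h-C\sqrt K$ for $h=0,1$. There are floors for which floor ordering satisfies $E_hM\le\Phi_h+C\sqrt K$ for both $h$.*

*Proof:* See Appendices A and B. ∎

The formula has a simple interpretation. The FC must credit a silent cluster with its worst possible value $a$, which wastes $Y_k-a$ of the evidence. The total waste cannot exceed the margin, whose mean is about $D_h$. The multiplier $\mu$ is the price of waste, measured in transmissions.

**Corollary 1.** *Let the clusters be i.i.d. with fixed laws satisfying $0<E_hL_1^2<\infty$ for both $h$. Let $\rho_h$ be (1) for $Y=Y_1$ under $P_h$.*

*(a) We have $M_h^*/K\to\rho_h\in(0,1)$ and $M^*/K\to\pi_0\rho_0+\pi_1\rho_1$. In particular, half of the transmissions can be saved in the limit if and only if $\pi_0\rho_0+\pi_1\rho_1\le1/2$.*

*(b) Suppose that $a$ minimizes $E_h\phi_{1/w}(Y-a)$ and that*

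$$
E_h\big[(Y-a)\mathbf 1\{a\le Y\le a+w\}\big]=E_hY.\tag{6}
$$

*Then $\rho_h=P_h(Y\notin[a,a+w])$. If $Y$ also has a density that is bounded away from zero near $a+w$, then for $K\ge2$,*

$$
K\rho_h-C\le M_h^*\le K\rho_h+C\ln K,
$$

*where $C$ depends on the laws and the priors.*

*Proof:* See Appendix B. ∎

Thus, at a fixed signal strength, no amount of feedback makes the number of transmissions sublinear in $K$.

### B. Overlapping Cliques

Fix a node set $\mathcal Z$, and call the connected components of $\mathcal G-\mathcal Z$ *blocks*. A clique meets at most one block. For a block $b$, let $\mathcal K_b$ be the set of clusters that meet it. Put $Y_b=\sum_{k\in\mathcal K_b}Y_k$, and let $\mathbf z_b$ collect the observations at the nodes of $\mathcal Z$ in these clusters. By (2), $\mathbf x_b$ is independent of all other observations given $\mathbf z_b$.

A *bounding protocol* for $b$ is a protocol among the clusters of $\mathcal K_b$ in which the FC knows $\mathbf z_b$ at the start. It ends with an output $\hat Y_b\in[-\infty,\infty)$ that satisfies $\hat Y_b\le Y_b$ almost surely. Let $M_b$ be its number of transmissions and $G_b=Y_b-\hat Y_b$ its gap. Define

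$$
V_b(\mu)=\inf E_h[M_b+\mu G_b],\qquad
\Phi_h^{\mathcal Z}=\sup_{\mu>0}\Big\{\sum_bV_b(\mu)-\mu D_h\Big\},\tag{7}
$$

where the infimum is over bounding protocols. Each $V_b$ depends only on the data of $\mathcal K_b$ and does not involve $\tau$.

A set $\mathcal A$ of clusters is an *$n$-cut* if its removal from a junction tree leaves components with at most $n$ clusters. An $n$-cut with $|\mathcal A|\le K/(n+1)$ always exists. To find one, root the tree, select a deepest vertex whose subtree has more than $n$ vertices, delete that subtree, and repeat.

**Theorem 2.** *Let Assumption 1 hold. Let $\mathcal A$ be an $n$-cut and $\mathcal Z$ the union of its cliques. Every lossless protocol satisfies*

$$
E_hM\ge\Phi_h^{\mathcal Z}-C\sqrt K,\qquad h=0,1.
$$

*There is one lossless protocol that satisfies*

$$
E_hM\le\Phi_h^{\mathcal Z}+|\mathcal A|+Cn^{1/4}K^{3/4},\qquad h=0,1.
$$

*In particular, if $n=\lceil K^{1/5}\rceil$ and $|\mathcal A|\le K/(n+1)$, then*

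$$
\big|M^*-\pi_0\Phi_0^{\mathcal Z}-\pi_1\Phi_1^{\mathcal Z}\big|\le CK^{4/5}.
$$

*Proof:* See Appendices A and C. ∎

With this last choice of cut, half of the transmissions can be saved asymptotically if and only if $\limsup_{K\to\infty}(\pi_0\Phi_0^{\mathcal Z}+\pi_1\Phi_1^{\mathcal Z})/K\le1/2$. For fixed $n$, problems involving at most $n$ clusters determine the optimum fraction to within $1/(n+1)+o(1)$.

### C. Strong and Weak Signals in Covariance Testing

We now specialize to (3). The next two theorems do not use Assumption 1.

**Theorem 3.** *Let the minimum eigenvalue $\lambda$ of $\boldsymbol\Sigma$ be at least $4e^4$, and put $\theta=\ln\det\boldsymbol\Sigma/(2\alpha)$. With $c$ and $C$ depending only on $\omega$ and the priors,*

$$
c\,\alpha\,\theta^{-3/2}e^{-\theta\lambda/(\lambda-1)}-C\;\le\;M^*\;\le\;C\alpha\,\theta^{\omega/2}e^{-\theta}+\ln\alpha+C.
$$

*Proof:* See Appendix D. ∎

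No bound on the condition number is needed. When each node lies in a bounded number of cliques, $\lambda\to\infty$ is the regime in which [3] guarantees a saving of about one half.

**Theorem 4.** *Suppose that the spectral norm of $\mathbf J$ is at most $\epsilon\le1/2$ and that every row of $\mathbf J$ has Euclidean norm at least $\beta\epsilon>0$. With $C$ depending only on $\omega$, $\beta$ and the priors,*

$$
\alpha(1-C\epsilon^{1/3})-C\epsilon^{-2}\le M^*\le\alpha.
$$

*Proof:* See Appendix E. ∎

**Corollary 2.** *For decomposable graphs with bounded clique size and $K\to\infty$, we have $\sup_{\boldsymbol\Sigma}M^*=(1-o(1))\alpha$. Hence half of the transmissions can be saved asymptotically, uniformly in $\boldsymbol\Sigma$, if and only if $\limsup\alpha/K\le1/2$.*

*Proof:* Polling $\alpha$ covering clusters always suffices. Bounded clique size and $K\to\infty$ force $\alpha\to\infty$. Theorem 4 with $\mathbf J=\epsilon\mathbf I$ and $\epsilon=\alpha^{-3/7}$ gives $M^*\ge\alpha-C\alpha^{6/7}$. ∎

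## IV. Numerical Results

We compare the optimum fraction with that of the magnitude ordering in [1], [3], for i.i.d. clusters. By the law of large numbers, magnitude ordering uses the limiting fraction $P_h(|Y|>t)$, where $t$ solves $E_h[Y\mathbf 1\{|Y|>t\}]=tP_h(|Y|\le t)$. The table entries are rounded solutions of the stated equations.

### A. Change in Covariance

Let each cluster have two sensors, with covariance $\mathbf I$ under $H_0$ and $\lambda\mathbf I$ under $H_1$, where $\lambda>1$. Let $U$ be a unit exponential variable, and measure windows in units of $U$.

Under $H_1$, $Y=(\lambda-1)U-\ln\lambda$, and the best floor is at $U=0$. Under $H_0$, $Y=\ln\lambda-(1-1/\lambda)U$, and the best floor for width $w$ is at $U=\ln(1+w)$. Condition (6) then gives

$$
\rho_0-\ln\rho_0=\frac{\lambda\ln\lambda}{\lambda-1},\qquad
\rho_1(1-\ln\rho_1)=\frac{\ln\lambda}{\lambda-1}.
$$

| $\lambda$ | Optimum, $H_0$ | Magnitude, $H_0$ | Optimum, $H_1$ | Magnitude, $H_1$ |
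|---|---|---|---|---|
| 2 | 0.36 | 0.59 | 0.33 | 0.36 |
| 10 | 0.084 | 0.47 | 0.070 | 0.32 |
| 100 | 0.0096 | 0.48 | 0.0080 | 0.34 |

With equal priors, the threshold for saving half of the transmissions is $\lambda\approx1.41$.

### B. Shift in Mean

For $\mathcal N(0,1)$ against $\mathcal N(\nu,1)$, we have $Y=\nu^2/2+\nu Z$ under either hypothesis, where $Z$ has the standard normal density $p$. The expectation maximized in (1) is a convolution of log-concave functions, so any stationary point in $a$ is a maximum. The optimum window $u\le Z\le v$ therefore solves

$$
\int_u^vp(z)\,dz=(v-u)p(u),\qquad\int_u^v(z-u)p(z)\,dz=\frac{\nu}{2}.
$$

| $\nu$ | Optimum | Magnitude |
|---|---|---|
| 1 | 0.39 | 0.46 |
| 2 | 0.18 | 0.40 |
| 4 | 0.023 | 0.43 |

## V. Conclusion

Under Assumption 1, we have determined to first order how many transmissions are needed to attain the centralized Bayes risk. For independent clusters the answer is explicit, and one bit of feedback followed by floor ordering attains it. For overlapping cliques it reduces to local problems coupled by a single multiplier. In covariance testing with bounded cliques, the weak and strong signal regimes depend on the graph through its independence number. A closed form for overlapping cliques at intermediate signal strengths remains open.

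## Appendix A: The Converse

Fix $h$ and a node set $\mathcal Z$. In Appendices A–C, probabilities and moments are under $P_h$. Let $Y_\circ$ be the sum of $Y_k$ over the clusters that meet no block. It is a function of $\mathbf x_{\mathcal Z}$, and

$$
R=Y_\circ+\sum_bY_b-s_h\tau.
$$

Lemmas 1–3 do not require Assumption 1.

**Lemma 1.** *For every lossless protocol and every $\mu>0$,*

$$
EM\ge\sum_bV_b(\mu)-\mu ER_+-\alpha P(R\le0).\tag{8}
$$

*Proof:* Extend the protocol so that it polls $\alpha$ covering clusters whenever it decides $H_{1-h}$. This decision implies $R\le0$, so the new count $M'$ satisfies $EM'\le EM+\alpha P(R\le0)$. Let $\mathcal F$ be generated by the seed, $\mathbf x_{\mathcal Z}$ and the outcomes of all rounds.

*The vectors $\mathbf x_b$ are conditionally independent given $\mathcal F$.* Before the first round, conditional independence follows from (2). Suppose it holds before some round, and condition on the past. The timers in $\mathcal K_b$ are then fixed functions of $\mathbf x_b$. If cluster $k$ transmits, its report determines its timer. The block that $k$ meets, if any, is conditioned on that report. Every block is also conditioned on none of its timers beating the timer of $k$. Each condition involves only one block, so the conditional law remains a product. The same holds for a silent round. Since stopping is determined by the past, the claim follows by induction.

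*The gaps sum to at most $R_+$.* Define the conditional essential infimum

$$
\hat Y_b=\sup\{q\in\mathbb Q:P(Y_b<q\mid\mathcal F)=0\}.
$$

Then $\hat Y_b\le Y_b$ almost surely. For any rationals $q_b>\hat Y_b$, conditional independence gives positive conditional probability to $\bigcap_b\{Y_b<q_b\}$. When the decision is $H_h$, we also have $P(R\ge0\mid\mathcal F)=1$. It follows that $Y_\circ+\sum_b\hat Y_b\ge s_h\tau$. When the decision is $H_{1-h}$, all of $\mathbf x$ is known and $\hat Y_b=Y_b$. In both cases,

$$
\sum_b(Y_b-\hat Y_b)\le R_+.\tag{9}
$$

*Each $\hat Y_b$ is the output of a bounding protocol.* An FC that knows $\mathbf z_b$ uses its seed to sample all other observations outside $b$ from their conditional law given $\mathbf z_b$. Together with the true $\mathbf x_b$, these data have law $P_h$. The FC then runs the extended protocol, emulating the clusters outside $\mathcal K_b$. In each round it sets to infinity any timer in $\mathcal K_b$ that would lose to the best emulated timer. A real transmission thus occurs exactly when a cluster in $\mathcal K_b$ wins the round. At the end the FC knows all the variables generating $\mathcal F$, and it outputs $\hat Y_b$.

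Consequently $E[M_b'+\mu(Y_b-\hat Y_b)]\ge V_b(\mu)$, where $M'_b$ counts the transmissions from $\mathcal K_b$. The sets $\mathcal K_b$ are disjoint, so summing over $b$ and using (9) proves (8). ∎

Call a block *simple* if it is contained in every clique that meets it.

**Lemma 2.** *For every bounding protocol of a simple block, there is a real number $a$, depending only on the seed and $\mathbf z_b$, such that almost surely*

$$
\phi_\mu(Y_b-a)\le M_b+\mu G_b\quad\text{for all }\mu>0.\tag{10}
$$

*Moreover,*

$$
V_b(\mu)=E\Big[\inf_aE\big[\phi_\mu(Y_b-a)\mid\mathbf z_b\big]\Big].\tag{11}
$$

*Proof:* Given the seed and $\mathbf z_b$, at most one run has no transmissions. Let $a$ be its output, or zero if there is no such run or its output is $-\infty$. If $M_b\ge1$ or $G_b=\infty$, then (10) holds because $\phi_\mu\le1$. Otherwise $G_b=Y_b-a\ge0$, and (10) again holds. Taking expectations gives "$\ge$" in (11).

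For the reverse inequality, any cluster in $\mathcal K_b$ can compute $Y_b$ given $\mathbf z_b$. Let one of them stay silent exactly when $a\le Y_b\le a+1/\mu$. The FC outputs $a$ after silence and $Y_b$ otherwise, at cost $\phi_\mu(Y_b-a)$. This cost is left continuous in $a$, so the infimum may be restricted to rationals. A nearly optimal $a$ can therefore be chosen measurably in $\mathbf z_b$. ∎

For disjoint cliques and $\mathcal Z=\emptyset$, Lemma 2 shows that $\Phi_h^{\mathcal Z}$ equals (5).

For $m\ge0$, let $\Psi(m)$ be the infimum of $\sum_bEM_b$ over families of bounding protocols with $\sum_bEG_b\le m$. We always give different blocks independent seeds.

**Lemma 3.** *For $m>0$ and $0<t\le1$,*

$$
\Psi(m)=\sup_{\mu>0}\Big\{\sum_bV_b(\mu)-\mu m\Big\},\qquad
\Psi(tm)\le\Psi(m)+(1-t)K.\tag{12}
$$

*Proof:* The function $\Psi$ is nonincreasing, and polling shows that $0\le\Psi\le K$. It is convex, because each block can choose between two protocols with a coin. By definition, $\sum_bV_b(\mu)=\inf_{m'\ge0}\{\Psi(m')+\mu m'\}$, so the supremum in (12) is at most $\Psi(m)$. Equality follows by taking $-\mu$ to be a subgradient of $\Psi$ at $m$, or by letting $\mu\downarrow0$ if that subgradient is zero. Finally, convexity gives $\Psi(tm)\le t\Psi(m)+(1-t)\Psi(0)$. ∎

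*Lower bounds in Theorems 1 and 2.* By enlarging $C$, we may assume here and in Appendices B and C that $K$ is large. Assumption 1 gives $\operatorname{Var}R\le\kappa\sigma^2K$ and $ER\ge dK/2$. Hence $P(R\le0)\le C/K$ and $ER_+\le D_h+C\sqrt K$. Since $\alpha\le K$, Lemmas 1 and 3 yield

$$
EM\ge\Psi(D_h+C\sqrt K)-C\ge\Psi(D_h)-C\sqrt K=\Phi_h^{\mathcal Z}-C\sqrt K.\qquad∎
$$

## Appendix B: Achievability in Theorem 1 and Proof of Corollary 1

*The guess.* Let $S$ be the sum of the $Y_k$ reported in Step 1. Then $ES\ge d\sqrt K$ and $\operatorname{Var}S\le\sigma^2\sqrt K+\kappa\sigma^2$. By Chebyshev's inequality, the guess is wrong with probability at most $C/\sqrt K$. A wrong guess costs at most $K$ transmissions, so

$$
EM\le C\sqrt K+EM^{(h)},\tag{13}
$$

where $M^{(h)}$ is the cost of running the remaining steps alone, for the true $h$. This argument does not use independence of the clusters.

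*A pathwise bound.* Put $g_k=Y_k-a_k$ and

$$
F(\mu)=\sum_k\phi_\mu(g_k)-\mu R.
$$

We claim that

$$
M^{(h)}\le1+\sup_{\mu>0}F(\mu)\quad\text{whenever }R>0.\tag{14}
$$

Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the nonnegative $g_k$. By (4), the number of reports in Step 3 is the least $j$ with $\sum_{i>j}g_{(i)}\le R$. If $j=0$, then (14) follows on letting $\mu\downarrow0$. If $j\ge1$, then $\sum_{i\ge j}g_{(i)}>R$, and $\mu=1/g_{(j)}$ gives

$$
\sum_i\min(1,\mu g_{(i)})=j-1+\mu\sum_{i\ge j}g_{(i)}>j-1+\mu R.
$$

Adding the number of negative $g_k$ proves (14).

*Choice of floors.* By Lemma 3, there are bounding protocols with $\sum_kEG_k\le D_h$ and $\sum_kEM_k\le\Phi_h+1$. Take as floors the independent random numbers $a_k$ supplied by Lemma 2. For all $\mu>0$,

$$
\sum_kE\phi_\mu(g_k)\le\min\{K,\ \Phi_h+1+\mu D_h\}.\tag{15}
$$

Let $W=\sup_\mu|\sum_k(\phi_\mu(g_k)-E\phi_\mu(g_k))|$, and write

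$$
\phi_\mu(g)=\mathbf 1\{g<0\}+\mu\int_0^{1/\mu}\mathbf 1\{g>t\}\,dt.
$$

The first term contributes at most $\sqrt K$ to $EW$. By symmetrization with independent signs $\xi_k$, the second contributes at most $2E\sup_t|\sum_k\xi_k\mathbf 1\{g_k>t\}|$. Given the $g_k$, this supremum is at most the maximum modulus of a simple random walk of length $K$. Doob's inequality bounds its mean by $2\sqrt K$. Thus $EW\le5\sqrt K$.

For $R>0$, average the two bounds in (15), with weight $\min(1,R/D_h)$ on the second. Then (14) gives

$$
M^{(h)}\le\Phi_h+2+W+K(1-R/D_h)_+.
$$

This also holds for $R\le0$, since $M^{(h)}\le K$. As $E|R-D_h|\le|\tau|+\sigma\sqrt K$, we obtain $EM^{(h)}\le\Phi_h+C\sqrt K$. Some deterministic realization of the floors satisfies the same bound. Choosing one for each $h$ and applying (13) proves Theorem 1. ∎

*Proof of Corollary 1(a).* Assumption 1 holds, and (5) equals $K\rho_h$ with $w=1/\mu$. Theorem 1 gives both limits. For any window $\mathcal W=[a,a+w]$,

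$$
\phi_\mu(Y-a)\le\mathbf 1\{Y\notin\mathcal W\}+\mu(Y-a)\mathbf 1\{Y\in\mathcal W\},\tag{16}
$$

with equality at $\mu=1/w$. A window with positive probability and $w\le EY$ shows that $\rho_h<1$.

Since $Ee^{-Y}=1$ and $Y$ is not almost surely zero, there is $a_0<0$ with $P(Y<a_0)>0$. Treating $a\ge a_0$ and $a<a_0$ separately gives

$$
\inf_aE\phi_\mu(Y-a)\ge\min\big\{P(Y<a_0),\ E\min(1,\mu(Y-a_0)_+)\big\}.
$$

As $\mu\downarrow0$, the right side divided by $\mu$ tends to $E(Y-a_0)_+>EY$. Hence $\rho_h>0$.

*Proof of Corollary 1(b).* Equations (6) and (16) give $\rho_h\le P(Y\notin\mathcal W)$. The optimality of $a$ at $\mu_*=1/w$ gives equality.

If $X$ has mean $-m<0$, the inequality $x_+\le(x+m)^2/(4m)$ shows that

$$
EX_+\le\operatorname{Var}X/(4m).\tag{17}
$$

Taking $X=-R$ gives $ER_+\le D_h+C$. Lemma 1 at $\mu_*$ now gives $M_h^*\ge K\rho_h-C$.

For the upper bound, replace Step 1 by polling $\lceil C\ln K\rceil$ fixed clusters. By the Bhattacharyya bound, the guess is wrong with probability at most $1/K$. Use the common floor $a$. The function $F$ is concave, with right derivative

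$$
F'(\mu)=\sum_kg_k\mathbf 1\{0\le g_k<1/\mu\}-R.
$$

Put $X_u=\operatorname{sgn}(u)F'(\mu_*+u)$. By (6) and the density condition, there is a fixed $\delta\in(0,\mu_*)$ such that

$$
EX_u\le-cK|u|+|\tau|,\qquad\operatorname{Var}X_u\le CK,\qquad |u|\le\delta.
$$

The event $\mathcal E=\{R\le0\}\cup\{X_\delta\ge0\}\cup\{X_{-\delta}\ge0\}$ therefore has probability at most $C/K$. Outside $\mathcal E$, the maximum of $F$ lies within $\delta$ of $\mu_*$. Using (14) there and $M^{(h)}\le K$ on $\mathcal E$, we get

$$
M^{(h)}\le1+F(\mu_*)+\int_{-\delta}^{\delta}(X_u)_+\,du+(K+\mu_*R_+)\mathbf 1_{\mathcal E}.
$$

Here $EF(\mu_*)\le K\rho_h+C$. We always have $E(X_u)_+\le C\sqrt K$, and (17) gives $E(X_u)_+\le C/|u|$ for $|u|\ge K^{-1/2}$. The integral thus has mean at most $C\ln K$. Finally,

$$
E[R_+\mathbf 1_{\mathcal E}]\le|ER|\,P(\mathcal E)+\sqrt{P(\mathcal E)\operatorname{Var}R}\le C,
$$

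so the last term has bounded mean. ∎

## Appendix C: Achievability in Theorem 2

The clusters containing a node outside $\mathcal Z$ form a subtree that avoids $\mathcal A$. Adjacent nodes share a cluster. Hence each $\mathcal K_b$ lies in one component left by the cut, and $|\mathcal K_b|\le n$.

Put $\delta=(n/K)^{1/4}$ and $B=n/\delta$. We may assume $\delta\le1/2$, since otherwise polling everyone suffices. By Lemma 3, there are bounding protocols with

$$
\sum_bEG_b\le(1-\delta)D_h,\qquad\sum_bEM_b\le\Phi_h^{\mathcal Z}+\delta K+1.
$$

The full protocol proceeds as follows.

1. Guess $h$ as in floor ordering, and poll $\mathcal A$.
2. Run the bounding protocols for $h$.
3. If $\hat Y_b<-B$, poll $\mathcal K_b$ and set $\tilde Y_b=Y_b$. Otherwise set $\tilde Y_b=\hat Y_b$.
4. Decide $H_h$ if $\tilde R=Y_\circ+\sum_b\tilde Y_b-s_h\tau\ge0$. Otherwise poll everyone and apply the Bayes test.

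The protocol is lossless because $\tilde R\le R$.

Since $D_h\le\sigma K$,

$$
\sum_bE(\hat Y_b)_-\le\sum_b(EG_b+E|Y_b|)\le2\sigma K.
$$

By Markov's inequality, Step 3 costs at most $2\sigma nK/B=2\sigma\delta K$ on average.

Next, $\tilde Y_b^2\le Y_b^2+B(\hat Y_b)_-$ and $EY_b^2\le\sigma^2|\mathcal K_b|^2$. Each $\tilde Y_b$ is a function of the data of $\mathcal K_b$ and its own seed. Assumption 1(b) extends to independent seeds by the law of total variance. We apply it with the clusters that meet no block as singleton groups, and obtain

$$
\operatorname{Var}\tilde R\le\kappa(\sigma^2nK+2\sigma BK)\le CnK/\delta.
$$

Since $\tilde Y_b\ge\hat Y_b$, we have $E\tilde R\ge\delta D_h-|\tau|\ge\delta dK/2$. Therefore

$$
P(\tilde R<0)\le\frac{Cn}{K\delta^3}=C\delta,
$$

and Step 4 costs at most $C\delta K$ on average. Adding the costs and using (13) proves the theorem. ∎

*Assumption 1 for Gaussian models.* Assume the conditions listed after Assumption 1. Take $L_k$ to be the LLR of $\mathbf x_{\mathcal C_k}$ conditional on its separator in a perfect ordering of the cliques. Each $L_k$ is then a quadratic polynomial with bounded coefficients in a bounded number of variables. Also $D_h\ge c\|\boldsymbol\Sigma-\mathbf I\|_F^2$. This gives part (a).

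For part (b), suppose each node lies in at most $\Delta$ cliques, and write $\mathbf x=\boldsymbol\Sigma^{1/2}\mathbf y$ with $\mathbf y$ standard normal. Let $\mathbf P_j$ project onto the span of the columns of $\boldsymbol\Sigma^{1/2}$ indexed by the node set $\mathcal U_j$ of group $j$. Then $\mathbf P_j=\boldsymbol\Sigma^{1/2}[(\boldsymbol\Sigma_{\mathcal U_j})^{-1}]\boldsymbol\Sigma^{1/2}$, where the brackets denote padding by zeros. Hence

$$
\sum_j\mathbf P_j\preceq\kappa\mathbf I,\qquad\kappa=\Delta\,\lambda_{\max}(\boldsymbol\Sigma)/\lambda_{\min}(\boldsymbol\Sigma).
$$

On the Wiener chaos of order $r\ge1$, the conditional expectation $T_j$ given $\mathbf x_{\mathcal U_j}$ acts as $\mathbf P_j^{\otimes r}$ [13, Ch. 4]. Since $\mathbf P_j^{\otimes r}\preceq\mathbf P_j\otimes\mathbf I^{\otimes(r-1)}$, every centered $u$ satisfies $\sum_j\|T_ju\|_2^2\le\kappa\|u\|_2^2$. For centered $u_j$ and $u=\sum_ju_j$,

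$$
\|u\|_2^2=\sum_j\langle u_j,T_ju\rangle\le\Big(\kappa\sum_j\|u_j\|_2^2\Big)^{1/2}\|u\|_2.
$$

This is part (b) under $H_1$. Taking $\boldsymbol\Sigma=\mathbf I$ gives it under $H_0$.

## Appendix D: Proof of Theorem 3

Note that $\theta\ge\frac12\ln\lambda>2$. The covariance of any $m$ coordinates has eigenvalues $\lambda_i\ge\lambda$ under $H_1$. The Bhattacharyya coefficient of these coordinates is therefore

$$
\prod_{i=1}^m\left(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\right)^{1/2}\le(4/\lambda)^{m/4}\le e^{-m}.\tag{18}
$$

*Lower bound.* Let $\mathcal Z$ be the complement of a maximum independent set. There are $\alpha$ blocks, each a single node and hence simple. For the block $b=\{v\}$,

$$
Y_b=s_h\big(\tfrac12J_{vv}x_v^2+\eta_vx_v\big)+(\text{a function of }\mathbf z_b),\qquad\eta_v=\sum_{u\ne v}J_{vu}x_u.\tag{19}
$$

Take $h=0$ and put $U=\frac12J_{vv}(x_v+\eta_v/J_{vv})^2$. By (11),

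$$
V_b(\mu)=E_0\inf_tE_0[\phi_\mu(t-U)\mid\mathbf z_b].
$$

We have $1-1/\lambda\le J_{vv}\le1$ and $\sum_{u\ne v}J_{vu}^2\le\lambda^{-2}$, so $E_0U\le1$. Set

$$
t_0=\theta+2,\qquad q=P\Big(\chi_1^2>\frac{2t_0\lambda}{\lambda-1}\Big),\qquad\mu=q/t_0.
$$

A shift can only increase the probability that a centered Gaussian lies outside a symmetric interval. Hence $P_0(U>t_0\mid\mathbf z_b)\ge q$.

If $t\le t_0$, it follows that $E_0[\phi_\mu(t-U)\mid\mathbf z_b]\ge q=\mu t_0$. If $t>t_0$, then $\phi_\mu(t-U)\ge\mu(t_0-U)$, because $U\ge0$ and $\mu t_0\le1$. In both cases the conditional mean is at least $\mu(t_0-E_0[U\mid\mathbf z_b])$. Thus $V_b(\mu)\ge\mu(\theta+1)$.

Since $\mathbf J\succeq0$, we have $R_+\le\alpha\theta+|\tau|$. By (18), $\alpha P_0(R\le0)\le\alpha e^{|\tau|/2-N}\le C$. Lemma 1 now gives $E_0M\ge\alpha\mu-C$. The Gaussian tail bound $P(\chi_1^2>2y)\ge cy^{-1/2}e^{-y}$, valid for $y\ge1$, gives

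$$
\mu\ge c\,\theta^{-3/2}e^{-\theta\lambda/(\lambda-1)}.
$$

The lower bound follows from $M^*\ge\pi_0M_0^*$.

*Upper bound.* Partition $\mathcal V$ into complete sets $\mathcal B_1,\dots,\mathcal B_\alpha$, and assign each to a CH whose clique contains it. If $\alpha<2|\tau|$, poll these CHs. Otherwise, obtain $\lceil\ln\alpha\rceil$ coordinates by polling, and guess $h$ from the sign of their LLR. By (18), the guess is wrong with probability at most $1/\alpha$.

The FC then tries to certify its guess as described below. If it fails, it polls all $\alpha$ CHs and applies the Bayes test. The guess and its errors cost at most $\ln\alpha+2$ on average. Put $p=\theta^{\omega/2}e^{-\theta}$. It suffices to show that, under the guessed hypothesis, each CH transmits with probability at most $Cp$ and certification fails with probability at most $Cp$.

*Certifying $H_0$.* Let $t=2\theta-2$. CH $j$ transmits if $\|\mathbf x_{\mathcal B_j}\|^2>t$. The FC then knows $S=\sum_j(\|\mathbf x_{\mathcal B_j}\|^2-t)_+$, and

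$$
2\ell\le\|\mathbf x\|^2-2\alpha\theta\le S-2\alpha.
$$

Thus $S\le\alpha$ certifies $\ell\le-\alpha/2\le\tau$. Each transmission has probability at most $P(\chi_\omega^2>t)\le Cp$. Markov's inequality gives $P_0(S>\alpha)\le E(\chi_\omega^2-t)_+\le Cp$.

*Certifying $H_1$.* Put $\theta_j=\frac12\ln\det\boldsymbol\Sigma_{\mathcal B_j}$ and $u_j=(\theta_j-\theta+1)_+$. Fischer's inequality, $\det\boldsymbol\Sigma\le\prod_j\det\boldsymbol\Sigma_{\mathcal B_j}$ [14], gives $\sum_ju_j\ge\alpha$. CH $j$ transmits if $\|\mathbf x_{\mathcal B_j}\|^2<16\theta u_j$.

This never happens when $u_j=0$. When $u_j>0$, bounding the Gaussian density by its maximum shows that it has probability at most

$$
(16\theta u_j)^{|\mathcal B_j|/2}e^{-\theta_j}\le(1+16\theta u_j)^{\omega/2}e^{1-\theta-u_j}\le Cp.
$$

By Markov's inequality, the silent CHs carry at least half of $\sum_ju_j$, except with probability at most $Cp$. When they do, the FC knows that $\|\mathbf x\|^2\ge8\alpha\theta$. Since $\mathbf J\succeq\mathbf I/2$, this certifies $\ell\ge\alpha\theta\ge\tau$. ∎

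## Appendix E: Proof of Theorem 4

Polling a clique cover gives the upper bound. For the lower bound, fix $h$ and use the blocks of (19).

Given $\mathbf z_b$, the variable $x_v$ is Gaussian with variance $\gamma=1/(1-hJ_{vv})\in[2/3,2]$ and mean $h\gamma\eta_v$. Therefore

$$
\operatorname{Var}_h(Y_b\mid\mathbf z_b)=\tfrac12\gamma^2J_{vv}^2+\gamma^3\eta_v^2\ge c(J_{vv}^2+\eta_v^2).
$$

The Carbery–Wright inequality [15] states that a nonzero polynomial $Q$ of degree at most two in Gaussian variables satisfies $P(|Q|\le t)\le Ct^{1/2}(EQ^2)^{-1/4}$. Since $1-\phi_\mu(y)\le\mathbf 1\{|y|\le1/\mu\}$, equation (11) gives

$$
1-V_b(\mu)\le C\mu^{-1/2}E_h(J_{vv}^2+\eta_v^2)^{-1/4}.
$$

By the row condition, either $J_{vv}^2\ge\beta^2\epsilon^2/2$, or $\eta_v$ is a centered Gaussian variable with variance at least $\beta^2\epsilon^2/3$. A standard normal $Z$ has $E|Z|^{-1/2}<\infty$, so in both cases

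$$
V_b(\mu)\ge1-C(\mu\epsilon)^{-1/2}.\tag{20}
$$

Let $\zeta_i\in[-1/2,1/2]$ be the eigenvalues of $\mathbf J$, and put $\Gamma=\sum_i\zeta_i^2$. The hypotheses give $\beta^2\epsilon^2\alpha\le\Gamma\le\omega\epsilon^2\alpha$. Under $H_h$, the LLR has the law of

$$
\frac12\sum_i\left[\frac{\zeta_i}{1-h\zeta_i}Z_i^2+\ln(1-\zeta_i)\right],
$$

with independent standard normal $Z_i$. Hence $c\Gamma\le D_h\le C\Gamma$ and $\operatorname{Var}_hR\le C\Gamma$. It follows that

$$
E_hR_+\le C(\Gamma+1),\qquad P_h(R\le0)\le C/\Gamma.
$$

The second bound is Chebyshev's inequality when $D_h\ge2|\tau|$. Otherwise $\Gamma$ is bounded and it is trivial.

Substituting these bounds and (20) into Lemma 1 gives

$$
E_hM\ge\alpha-C\alpha(\mu\epsilon)^{-1/2}-C\mu(\alpha\epsilon^2+1)-C\epsilon^{-2}.
$$

Taking $\mu=\epsilon^{-5/3}$ and averaging over the hypotheses completes the proof. ∎
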